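# What tail dependence identifies in recursive max-linear models, and at what computational cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive max-linear models with regularly varying noise variables are studied when nothing is known about their directed acyclic graph (DAG). The features of the ancestral relation that can be identified from the tail dependence matrix are characterized completely, in terms of a partition of the DAG into blocks. The same is done for tail dependence coefficients of arbitrary order, which turn out to be determined by those of order three. All models with a given ancestral relation are identifiable from the tail dependence matrix alone if and only if no node has exactly one parent in the transitive reduction. If the blocks have at most two nodes, then all compatible models are described by a 2-satisfiability problem, which is found in polynomial time. Blocks of three nodes can encode arbitrary Boolean formulas. Consequently, the existence of a compatible model is NP-complete and its uniqueness is coNP-complete. Both statements also hold for recursive max-weighted models.

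## 1 Introduction

A method for causal discovery can learn only what its input determines. For conditional independence relations this limit is well understood. Verma and Pearl (1991) described the invariants of a Markov equivalence class, and Chickering (1995) showed that its members are connected by simple edge reversals. We develop a corresponding theory for the *tail dependence coefficient* (TDC), the standard summary of extremal dependence.

Our setting is that of *recursive max-linear models* (RMLMs) on a *directed acyclic graph* (DAG), due to Gissibl and Klüppelberg (2018). The closest earlier work is Gissibl, Klüppelberg and Otto (2018), cited below as GKO. They recover the standardized coefficients of a RMLM from its *tail dependence matrix* (TDM) and a causal ordering. For *recursive max-weighted models* (RMWMs) the initial nodes can replace the ordering. Without such information, their Algorithms 4.8 and 4.11 search through permutations and maximum cliques, and their Section 5 gives necessary conditions for two models to share a TDM. This leaves open what the TDM identifies by itself and whether the search can be avoided.

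Later identifiability results use other information. Gissibl, Klüppelberg and Lauritzen (2021) work with the whole distribution, and Klüppelberg and Krali (2021) with scalings of rescaled maxima. The asymmetric causal tail coefficient of Gnecco et al. (2021) determines the ancestral relation; for max-linear models see Routh and Bai (2026) and Bücher and Krali (2026). Janßen, Neblung and Stoev (2023) proved that it is NP-complete to decide whether a matrix is the TDM of some random vector. The hardness found here has a different origin, since it occurs among matrices that are known to be TDMs.

### 1.1 Problem description and main results

#### Recursive max-linear models and their coefficients

Let $\mathcal D$ be a DAG on $V=\{1,\dots,d\}$. We write $\mathrm{pa}(i)$, $\mathrm{an}(i)$ and $\mathrm{de}(i)$ for parents, ancestors and descendants, and put $\mathrm{An}(i)=\mathrm{an}(i)\cup\{i\}$ and $\mathrm{De}(i)=\mathrm{de}(i)\cup\{i\}$. A node without parents is *initial*. A RMLM on $\mathcal D$ is given by
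$$X_i=\bigvee_{k\in \mathrm{pa}(i)}c_{ki}X_k\vee c_{ii}Z_i,\qquad i\in V,$$
with positive weights and i.i.d. noise variables that have support $(0,\infty)$ and are regularly varying with index $\alpha>0$. Solving the recursion gives $X_i=\bigvee_j a_{ji}Z_j$. The *standardized max-linear coefficient matrix* (standardized MLCM) $B$ has entries $b_{ji}=a_{ji}^\alpha/\sum_k a_{ki}^\alpha$. Its $j$-th row is denoted by $b_j$.

A nonnegative matrix $B$ is a standardized MLCM if and only if (iff) its diagonal is positive, its columns sum to one, it is upper triangular for some ordering of $V$, and
$$b_{ji}\,b_{kk}\ \ge\ b_{jk}\,b_{ki}\qquad\text{for all distinct } i,j,k. \tag{1.1}$$
Necessity is contained in Lemma A.1 of GKO. For sufficiency take $\alpha=1$, $c_{ii}=b_{ii}$, and an edge of weight $b_{ki}/b_{kk}$ for each positive off-diagonal entry. The matrix belongs to a RMWM, a model in which all paths between two given nodes have the same weight, iff equality holds in (1.1) whenever the right-hand side is positive.

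The same lemma provides three further facts. We have $b_{ji}<b_{jj}$ for $i\ne j$. The matrix $R=\mathrm{sgn}(B)$ is the *reachability matrix* of $\mathcal D$; i.e., $b_{ji}>0$ iff $j\in\mathrm{An}(i)$. Finally, $B$ determines the minimum DAG that represents the model.

#### Tail dependence coefficients

Let $F_i$ be the distribution function of $X_i$. For nonempty $S\subseteq V$, the TDC of order $|S|$ is
$$\chi(S)=\lim_{u\uparrow1}\frac{\mathbb P(X_i>F_i^{\leftarrow}(u),\ i\in S)}{1-u}=\sum_{k\in V}\min_{i\in S}b_{ki}. \tag{1.2}$$
The second equality follows from Proposition A.2 of GKO by inclusion-exclusion; see also Janßen et al. (2023, Corollary 2.11). Knowing the TDCs of all orders amounts to knowing all extremal coefficients. The TDM $\chi$ has entries $\chi(i,j)=\chi(\{i,j\})$. Two standardized MLCMs are *$\chi$-equivalent* if they have the same TDM. We call $B$ *identifiable* if it is $\chi$-equivalent to no other standardized MLCM.

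#### The blocks of a DAG

**Definition 1.1.** Go through the nodes in a causal ordering. A node $i$ is declared a *head* unless the heads in $\mathrm{an}(i)$ have a greatest element, i.e., one of which all the others are ancestors. Then every set $\mathrm{An}(i)$ contains a greatest head, denoted by $\rho(i)$.

(a) The *block* with head $h$ is $C=\{i:\rho(i)=h\}$, and $\mathrm{De}(C):=\mathrm{De}(h)$. A block *precedes* another one if its head is an ancestor of the other head.

(b) A block is *large* if it has at least three nodes. It is *visible* if no large block precedes it.

(c) The *block structure* is the collection of all pairs $(C,\mathrm{De}(C))$. The *visible block structure* consists of the pairs with $C$ visible.

These notions depend only on $R$. Initial nodes are heads, and a large block may itself be visible. The heads are the nodes that survive repeated deletion of nodes with exactly one parent in the transitive reduction. This is a one-sided version of the reduction of a finite partial order to its core (Stong, 1966).

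**Example 1.2** [Blocks]. The DAG with edges $1\to2$, $1\to4$, $3\to4$, $2\to5$, $4\to5$ has heads $1,3,4$. Its blocks are $\{1,2\}$, $\{3\}$ and $\{4,5\}$, and all of them are visible. □

#### Identifiability and complexity

A *feature* is any function of the reachability matrix. It is *identifiable* from a family of TDCs if it takes the same value on any two RMLMs for which these TDCs agree.

**Theorem 1.3.**

*(a) A feature is identifiable from the TDM iff it is a function of the visible block structure.*

*(b) The TDCs of order at most three of a RMLM determine those of all orders. A feature is identifiable from them iff it is a function of the block structure.*

*Each of the two structures can be computed from the respective TDCs with $O(d^4)$ operations.*

For the recovery of the whole matrix $B$, the block sizes one, two and three lead to different answers.

**Theorem 1.4.**

*(a) All standardized MLCMs with reachability matrix $R$ are identifiable iff no node has exactly one parent in the transitive reduction, equivalently iff all blocks are singletons. Otherwise identifiability fails on a nonempty open set of these matrices, even when the TDCs of all orders are given.*

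*(b) Let $\chi$ be the TDM of a RMLM without large blocks. From $\chi$ alone one can compute, with $O(d^4)$ operations, a 2-CNF formula whose solutions correspond bijectively to the standardized MLCMs with TDM $\chi$, as well as one of these matrices.*

*(c) It is NP-complete to decide whether a rational matrix is the TDM of a RMLM, and #P-complete to count the corresponding standardized MLCMs. It is coNP-complete to decide whether a rational standardized MLCM is identifiable. Unless P = NP, no polynomial-time algorithm finds a compatible standardized MLCM for every TDM of a RMLM. Hardness holds already when all compatible models have at most three nodes per block and at most 19 ancestors per node.*

Although a RMWM is determined by its TDM and its initial nodes, finding these nodes is hard as well.

**Theorem 1.5.** *The existence, counting, uniqueness and search problems of Theorem 1.4(c) have the same complexity within the class of RMWMs. Hardness holds already for TDMs with entries in $\{0,1,10^{-1},\dots,10^{-4}\}$.*

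Section 2 recovers the two block structures from the TDCs. Section 3 shows that no further feature is identifiable, which completes the proof of Theorem 1.3. Models without large blocks are treated in Section 4 and the hardness results in Section 5. A standard lemma on Boolean formulas is proved in the Appendix.

## 2 The blocks of a recursive max-linear model and its tail dependence coefficients

In this section $B$ is a standardized MLCM with TDM $\chi$. We remove its blocks one at a time and keep track of the dependence that remains.

### 2.1 Residual matrices

A set $A\subseteq V$ is *ancestral* if it contains the ancestors of all its nodes. Its *residual matrix* is
$$\chi_A(i,j)=\sum_{k\notin A}b_{ki}\wedge b_{kj}.$$
In general this matrix depends on $B$ and not only on $\chi$ and $A$. If $k\notin A$ and $\mathrm{an}(k)\subseteq A$, then
$$b_{ki}=\chi_A(k,i),\qquad \chi_{A\cup\{k\}}(i,j)=\chi_A(i,j)-\chi_A(k,i)\wedge\chi_A(k,j). \tag{2.1}$$
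This is the recursion of Algorithm 4.3 in GKO. It does not use (1.1), but only (1.2), triangularity and $b_{ki}\le b_{kk}$. In particular, every initial node $k$ satisfies
$$\chi(i,j)\ge\chi(k,i)\wedge\chi(k,j),\qquad i,j\in V. \tag{2.2}$$

We also need an additivity property of minima. Let $f,g$ be nonnegative vectors such that $f$ takes its maximal value wherever $g$ is positive. On any nonempty set $S$ they have a common minimizer, so
$$\min_S(f+g)=\min_Sf+\min_Sg. \tag{2.3}$$

By Definition 1.1, a head lies in $\mathrm{An}(i)$ iff it lies in $\mathrm{An}(\rho(i))$. Hence $\mathrm{De}(C)$ is the union of $C$ and the blocks it precedes. Also, every ancestor of a node of $C$ lies in $C$ or in a preceding block. We call a family $\mathcal A$ of blocks *closed* if it contains all blocks preceding any of its members. Its union $A$ is then ancestral. A block outside $\mathcal A$ is a *next block* if all its predecessors belong to $\mathcal A$.

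**Lemma 2.1.** *Let $\mathcal A$ be closed. Give each $x\notin A$ the label $(P(x),N(x))$, where*
$$P(x)=\{C\in\mathcal A:x\in\mathrm{De}(C)\},\qquad N(x)=\{y:\chi_A(x,y)>0\},$$
*and order the labels by componentwise inclusion. The next blocks are exactly the classes of nodes sharing a minimal label. If $x$ lies in a next block $C$, then $\mathrm{De}(C)=N(x)$.*

*Proof.* The set $N(x)$ is the union of $\mathrm{De}(k)$ over $k\in\mathrm{An}(x)\setminus A$. Let $C$ be a next block with head $h$. For $x\in C$ we have $h\in\mathrm{An}(x)\setminus A\subseteq C$. Thus $N(x)=\mathrm{De}(C)$, and $P(x)$ is the set of predecessors of $C$. Call this the label of $C$. Every node outside $A$ lies in $\mathrm{De}(C)$ for some next block $C$, and its label then contains that of $C$.

It remains to show that a node $y\notin A$ whose label is contained in that of $C$ belongs to $C$. We have $y\in N(y)\subseteq\mathrm{De}(h)$. Suppose $y\notin C$. Then $\mathrm{de}(h)\cap\mathrm{An}(y)$ contains a head; let $h'$ be the earliest one in a causal ordering. Since $h'$ is a head, $h$ is not the greatest head in $\mathrm{an}(h')$. So there is a head $g\in\mathrm{an}(h')\setminus\mathrm{An}(h)$, and $g\notin\mathrm{De}(h)$ by the choice of $h'$.

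If $g\in A$, its block belongs to $P(y)$ without preceding $C$. If $g\notin A$, then $g\in N(y)\setminus\mathrm{De}(C)$. Both cases contradict the assumption on the label of $y$. □

### 2.2 The visible blocks and the tail dependence matrix

Lemma 2.1 finds a block but not its head. For a block with two nodes the head is not needed in order to continue.

**Lemma 2.2.** *Let $\mathcal A$ be closed and $C=\{u,v\}$ a next block. Put $r=\chi_A$, $s=r(u,v)$ and $m_x=s\wedge r(u,x)\wedge r(v,x)$. Whichever node is the head, we have for $x,y\notin A\cup C$,*
$$\chi_{A\cup C}(x,y)=r(x,y)-m_x\wedge m_y-\sum_{k\in C}\big(r(k,x)-m_x\big)\wedge\big(r(k,y)-m_y\big). \tag{2.4}$$

*Proof.* The formula is symmetric in $u$ and $v$, so let $u$ be the head. By (2.1),
$$b_u=r(u,\cdot),\qquad b_v=r(v,\cdot)-s\wedge r(u,\cdot). \tag{2.5}$$
Since $b_v\ge0$, we obtain $m=s\wedge b_u$ and $b_v=r(v,\cdot)-m$. Subtract the contributions of these two rows from $r(x,y)$, and apply (2.3) to $b_u=m+(b_u-m)$. □

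**Algorithm 2.3** [Find the visible block structure from $\chi$]. Start with $\mathcal A=\emptyset$ and $\chi_\emptyset=\chi$.

1. Find the next blocks and their descendant sets by Lemma 2.1.
2. If one of them has at most two nodes, add it to $\mathcal A$, update the residual matrix by (2.1) or (2.4), and return to step 1.
3. Otherwise output the blocks in $\mathcal A$ and the next blocks, with their descendant sets.

**Proposition 2.4.** *Algorithm 2.3 returns the visible block structure after $O(d^4)$ operations. This structure and all residual matrices computed on the way are common to all $\chi$-equivalent models.*

*Proof.* By Lemmas 2.1 and 2.2 every step is correct for every model with TDM $\chi$. At termination $\mathcal A$ is closed and contains no large block, so its members and the next blocks are visible. Every other block is preceded by a next block, and all next blocks are large. There are at most $d+1$ rounds, each costing $O(d^3)$ operations. □

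### 2.3 The blocks and the coefficients of order three

For nonempty $T\subseteq V$ let
$$\lambda(T)=\sum_{k\in V}\mathrm{Leb}\big\{t>0:\{i:b_{ki}>t\}=T\big\}.$$
By (1.2), $\chi(S)=\sum_{T\supseteq S}\lambda(T)$. These are the weights in the representation of extremal coefficients by Schlather and Tawn (2002). The notion of a nest point in the next proof is borrowed from hypergraph theory (Brouwer and Kolen, 1980).

**Proposition 2.5.** *The TDCs of order at most three determine $\lambda$, and hence the TDCs of all orders. They also determine the block structure, which can be computed with $O(d^4)$ operations.*

*Proof.* For arbitrary $U\subsetneq V$ put $\psi_U(S)=\sum_{S\subseteq T\subseteq V\setminus U}\lambda(T)$. Call $v\notin U$ a *nest point* if the sets $T\subseteq V\setminus U$ with $v\in T$ and $\lambda(T)>0$ form a chain under inclusion.

A nest point always exists. Indeed, a nonempty level set $\{i:b_{ki}>t\}$ contains $k$ and is contained in $\mathrm{De}(k)$. If $v$ is the first node of $V\setminus U$ in a causal ordering, all the sets in question are therefore level sets of $b_v$.

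Put $f_i=\psi_U(\{v,i\})$. We claim that $v$ is a nest point iff
$$\psi_U(\{v,i,j\})=f_i\wedge f_j\qquad\text{for all }i,j\notin U.$$
In a chain, the sets containing $i$ and those containing $j$ form two upper segments, which gives the equality. If instead two sets $T,T'$ are incomparable, it fails for $i\in T\setminus T'$ and $j\in T'\setminus T$.

For a nest point, the members of the chain are the nonempty level sets of $f$, and their weights are the gaps between the successive values of $f$, starting from zero. Moreover,
$$\psi_{U\cup\{v\}}(S)=\psi_U(S)-\min_Sf.$$
Starting from $\psi_\emptyset(S)=\chi(S)$ for $|S|\le3$, we can thus remove nest points one after the other. After $d$ steps of cost $O(d^3)$ we have listed the at most $d^2$ sets of positive weight, together with their weights.

If $A$ is ancestral, a nonempty level set of $b_k$ avoids $A$ iff $k\notin A$. Hence $\chi_A(i,j)=\psi_A(\{i,j\})$ is determined by $\lambda$. Algorithm 2.3 can now remove blocks of any size. Each set $T$ is subtracted once, at a cost of $O(d^2)$. □

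## 3 $\chi$-equivalent recursive max-linear models and their reachability matrices

Let $\sim$ be the smallest equivalence relation on reachability matrices such that $\mathrm{sgn}(B)\sim\mathrm{sgn}(B')$ for all $\chi$-equivalent $B,B'$. Define $\approx$ in the same way from equality of the TDCs of all orders. Then $\approx$ implies $\sim$, and the identifiable features are the functions that are constant on the respective classes. We determine these classes by two local transformations, in the spirit of Chickering (1995).

Both transformations use weakly dependent models. Let $H$ be a nonnegative matrix with zero diagonal such that $\mathrm{sgn}(I+H)$ is a reachability matrix. Let $B_\varepsilon(H)$ have off-diagonal part $\varepsilon H$ and column sums one. For small $\varepsilon>0$ this is a standardized MLCM: whenever the right-hand side of (1.1) is positive, it has order $\varepsilon^2$, whereas the left-hand side has order $\varepsilon$.

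### 3.1 Exchanging two nodes

**Lemma 3.1.** *Let $B$ be a standardized MLCM, $u\in\mathrm{an}(v)$, $s=b_{uv}$ and $m=s\wedge b_u$. Assume that $m_x=s$ for all $x\in\mathrm{De}(v)$. Then replacing the rows $b_u,b_v$ by $b_u-m,\ b_v+m$ leaves the sum in (1.2) unchanged for every $S$.*

*Proof.* By (2.3), either pair of rows contributes $\min_S(b_u-m)+\min_Sm+\min_Sb_v$. □

**Lemma 3.2.** *Suppose that $\mathrm{an}(v)=\mathrm{An}(u)$ in $R$. Define $R'$ by*
$$\mathrm{De}'(v)=\mathrm{De}(u),\qquad \mathrm{De}'(u)=\mathrm{De}(u)\setminus\{v\},$$
*all other descendant sets being unchanged. Then $R'$ is a reachability matrix. Every $B$ in a nonempty open set of standardized MLCMs with reachability matrix $R$ shares its TDCs of all orders with one that has reachability matrix $R'$. In particular, $R\approx R'$.*

*Proof.* A node other than $u,v$ is an ancestor of $v$ iff it is an ancestor of $u$. Hence its descendant set either contains $\mathrm{De}(u)$ or avoids both $u$ and $v$, and the second case applies to the nodes of $\mathrm{De}(u)\setminus\{u,v\}$. It follows that $R'$ is transitive and antisymmetric.

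Choose $H$ with $\mathrm{sgn}(I+H)=R$ and $h_{uv}<h_{ux}$ for all $x\in\mathrm{de}(u)\setminus\{v\}$. For small $\varepsilon$, Lemma 3.1 applies to $B_\varepsilon(H)$. Taking singletons for $S$ shows that the column sums are preserved. The result is therefore $B_\varepsilon(H')$, where $H'$ does not depend on $\varepsilon$ and $\mathrm{sgn}(I+H')=R'$. For small $\varepsilon$ both matrices satisfy all nontrivial instances of (1.1) strictly. This persists under small changes of the positive entries of $H$. □

We call $R$ *saturated* if every block $C$ is totally ordered by the ancestral relation and each of its nodes is an ancestor of all nodes in $\mathrm{De}(C)\setminus C$.

**Proposition 3.3.** *We have $R\approx R'$ iff $R$ and $R'$ have the same block structure. Each class contains a saturated matrix with any prescribed orders within the blocks.*

*Proof.* By Proposition 2.5 the block structure is constant on each class. Choose a member of a class with the largest number of ones. The transformation of Lemma 3.2 increases this number by $|\mathrm{de}(u)|-|\mathrm{De}(v)|\ge0$. For the chosen member we thus have
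$$\mathrm{an}(v)=\mathrm{An}(u)\quad\Longrightarrow\quad \mathrm{De}(v)=\mathrm{de}(u). \tag{3.1}$$

We show that it is saturated, by induction over the blocks. Assume that the predecessors of $C$ have the required property. Then all nodes of $C$ have the same ancestors outside $C$. Let $u_1$ be the head, and suppose that $u_1,\dots,u_t\in C$ have been found with
$$\mathrm{An}(u_t)\cap C=\{u_1,\dots,u_t\},\qquad \mathrm{De}(u_t)=\mathrm{De}(C)\setminus\{u_1,\dots,u_{t-1}\}.$$
If $C$ has further nodes, let $u_{t+1}$ be the earliest of them in a causal ordering. Then $\mathrm{an}(u_{t+1})=\mathrm{An}(u_t)$, and by (3.1) the two identities hold for $t+1$. Hence $C$ has the required property.

Applied to consecutive nodes in a block of a saturated matrix, Lemma 3.2 just interchanges them. So all orders within the blocks occur in the class. A saturated matrix is determined by these orders and its block structure. Two classes with the same block structure therefore coincide. □

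### 3.2 Changing the ancestral relation behind a large block

Lemma 2.2 has no analogue for three nodes. Reversing their order can create an ancestral relation between two of their descendants without changing the TDM.

**Lemma 3.4.** *Suppose that in $R$ the nodes $u,v,w$ satisfy*
$$\mathrm{an}(v)=\mathrm{An}(u),\quad \mathrm{an}(w)=\mathrm{An}(v),\quad \mathrm{de}(u)=\mathrm{De}(v),\quad \mathrm{de}(v)=\mathrm{De}(w).$$
*Let $x,y\in\mathrm{de}(w)$ be distinct, neither being an ancestor of the other. If adding the single relation $y\in\mathrm{an}(x)$ gives a reachability matrix $R^+$, then $R\sim R^+$.*

*Proof.* Put $Y=\mathrm{De}(y)$ and $W=\mathrm{de}(w)\setminus(Y\cup\{x\})$, both taken in $R$. Define the rows $u,v,w$ of matrices $H$ and $H'$ as follows, with zeros in all other columns:
$$
\begin{array}{c|cccccc}
H&u&v&w&x&Y&W\\\hline
u&0&4&1&4&4&3\\
v&0&0&3&1&1&1\\
w&0&0&0&2&1&1
\end{array}
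\qquad\qquad
\begin{array}{c|cccccc}
H'&u&v&w&x&Y&W\\\hline
u&0&0&0&2&1&1\\
v&3&0&0&1&2&1\\
w&1&4&0&4&3&3
\end{array}
$$
The other rows are those of $R-I$ and $R^+-I$, respectively. Then $\mathrm{sgn}(I+H)=R$, and $\mathrm{sgn}(I+H')$ is $R^+$ with $u$ and $w$ interchanged. Three applications of Lemma 3.2 undo this interchange. It remains to show that $B_\varepsilon(H)$ and $B_\varepsilon(H')$ are $\chi$-equivalent for small $\varepsilon$.

Their diagonal entries exceed all other entries, so their precise values do not affect the TDC of two distinct nodes. In units of $\varepsilon$, the three displayed rows contribute the following amounts to these TDCs:
$$
\begin{array}{c|ccccc}
&v&w&x&Y&W\\\hline
u&4&1&4&4&3\\
v&&4&5&5&4\\
w&&&4&3&3\\
x&&&&\kappa&5\\
Y&&&&6&5\\
W&&&&&5
\end{array}
$$
The table is the same for both matrices, except that $\kappa=6$ for $H$ and $\kappa=5$ for $H'$. Among the other rows of $H$ and $H'$ only row $y$ differs. Its additional entry $h'_{yx}=1$ adds one unit exactly to the pairs $(x,z)$ with $z\in Y$. So the two TDMs agree. □

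**Example 3.5** [Blocks that are not visible are not identifiable]. Take the path $u\to v\to w$, a further initial node $z$, and edges from both $w$ and $z$ to both $x$ and $y$. The blocks are $\{u,v,w\}$, $\{z\}$, $\{x\}$ and $\{y\}$. The preceding proof gives a model with this reachability matrix and a $\chi$-equivalent one in which $\{x,y\}$ is a single block. □

*Proof of Theorem 1.3.* Part (b) follows from Propositions 2.5 and 3.3. For (a), in view of Proposition 2.4, we must show that all $R$ with a given visible block structure lie in one class of $\sim$.

Fix an order within each visible block. By Proposition 3.3 we may assume that $R$ is saturated with these orders. The union $L$ of the visible blocks is ancestral, and the rows of $R$ indexed by $L$ are now determined by the visible block structure.

Suppose that some node outside $L$ has a descendant. Then the transitive reduction has an edge $y\to x$ with $x,y\notin L$. Deleting the single relation $y\in\mathrm{an}(x)$ leaves a reachability matrix $R^-$. The block of $y$ in the original matrix is preceded by a large block, and an earliest such block is visible. Its last three nodes satisfy the assumptions of Lemma 3.4 in $R^-$. Hence $R^-\sim R$.

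The rows indexed by $L$ have not changed, so this step can be repeated. We arrive at the matrix with the prescribed rows on $L$ in which no node outside $L$ has a descendant. It depends only on the visible block structure and the fixed orders. □

## 4 Identifiability problems for models without large blocks

If a model has no large block, then all its blocks are visible. By Proposition 2.4 every $\chi$-equivalent model has the same blocks, and only the heads remain to be chosen.

**Algorithm 4.1** [Find all $B$ from $\chi$ when there is no large block].

1. Run Algorithm 2.3. For each singleton block record its row from (2.1).
2. For each block $\{u,v\}$, with the residual matrix $r$ at its removal, record the rows (2.5) for both choices of the head. Represent this choice by a Boolean variable.
3. Forbid each choice that gives a negative entry.
4. For all $j\ne k$, forbid each combination of choices in the blocks of $j$ and $k$ whose rows $b_j,b_k$ violate (1.1).

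*Proof of Theorem 1.4(b).* Steps 3 and 4 give clauses with at most two literals. By Proposition 2.4 and (2.5), every standardized MLCM with TDM $\chi$ consists of the recorded rows for its own heads. These heads satisfy all clauses.

Conversely, fix one such matrix $B$ and let $B'$ be assembled from any solution. Consider a block with head $u$ in $B$ for which $v$ has been chosen. By step 3 we have $s\wedge r(v,\cdot)\le r(u,\cdot)$, and the same holds with $u$ and $v$ interchanged. Therefore
$$s\wedge r(v,\cdot)=s\wedge r(u,\cdot)=m,\qquad b'_u=b_u-m,\qquad b'_v=b_v+m.$$
As $m_x=s\wedge(b_{vx}+m_x)$, we have $m_x=s$ whenever $b_{vx}>0$. So Lemma 3.1 applies to this block.

The blocks use disjoint rows, and thus $B'$ gives the same sums (1.2) as $B$. In particular, its columns sum to one. It is nonnegative and triangular, its diagonal is positive since $b_{uu}>s$, and it satisfies (1.1) by step 4. Hence it is a standardized MLCM with TDM $\chi$. Different solutions give different matrices. Steps 2 to 4 take $O(d^3)$ operations, and a 2-CNF formula can be solved in linear time (Aspvall et al., 1979). □

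*Proof of Theorem 1.4(a).* A node $v$ has exactly one parent in the transitive reduction iff $\mathrm{an}(v)=\mathrm{An}(u)$ for some $u$. If all nodes are heads, there is no such pair. Otherwise the first node in a causal ordering that is not a head provides one. This proves the equivalence of the two graphical conditions.

If all blocks are singletons, Algorithm 4.1 has no choice to make, so $B$ is identifiable. If not, Lemma 3.2 gives the required open set. □

**Remark 4.2.** (i) The criterion holds for most ancestral relations. By Kleitman and Rothschild (1975), a proportion tending to one of the partial orders on $V$ has three levels, with each element of the upper two levels covering about half of the level below.

(ii) Theorem 1.4(a) refers to all models with a given reachability matrix, including those on DAGs with redundant edges. A particular DAG can do better. On $1\to2\to3\leftarrow4$ the blocks are $\{1,2\}$, $\{4\}$ and $\{3\}$. Here $\chi(1,3)=\chi(1,2)\chi(2,3)$, so step 3 forbids the head $2$, and every model on this DAG is identifiable. □

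## 5 Identifiability problems for models with large blocks

An *exactly-one formula* $\Phi$ is a list of clauses $\gamma=(\ell_1,\ell_2,\ell_3)$, each consisting of literals of three distinct variables. We require every variable to occur in at least two and at most six clauses, counted with repetitions. A *solution* is an assignment that makes exactly one literal of each clause true. We construct matrices whose compatible models correspond bijectively to the solutions.

In this section $N(x)=\{y:\chi(x,y)>0\}$. By (1.2), in every RMLM,
$$k\in\mathrm{An}(x)\quad\Longrightarrow\quad k\in N(k)\subseteq N(x). \tag{5.1}$$

### 5.1 General recursive max-linear models

We use two nodes for each variable, named after its two literals, and three nodes $\gamma_1,\gamma_2,\gamma_3$ for each clause $\gamma$. Let $L_\gamma$ consist of the six literals of the variables in $\gamma$, and put
$$T_{\gamma,p}=\{\ell_p\}\cup\{\neg\ell_{p'}:p'\ne p\},\qquad p=1,2,3.$$
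An assignment satisfies $\gamma$ iff it makes all literals of one of these three sets true. It cannot do so for two of them.

Let $\varepsilon=10^{-5}$. We write $a\doteq c$ if $a$ is chosen arbitrarily in $(c,1.1c)$. For each variable choose $\eta\doteq1/2$. For each clause choose the following vectors, in whose names we suppress $\gamma$.

- For $J\in\{123,12,23\}$, the vector $e_J$ equals a constant $\tau_J$ on $L_\gamma\cup\{\gamma_p:p\in J\}$ and vanishes elsewhere. Here $\tau_{123}\doteq72\varepsilon$ and $\tau_{12},\tau_{23}\doteq8\varepsilon$.
- For $p=1,2,3$, the vector $g_p$ vanishes outside $L_\gamma$ and has entries $\doteq\varepsilon$ on $L_\gamma\setminus T_{\gamma,p}$. On $T_{\gamma,p}$ its entries are $\doteq4\varepsilon$ if $p\le2$ and $\doteq28\varepsilon$ if $p=3$.

A *candidate* is a matrix built from an arbitrary assignment and from one of four orders for each clause. The row of a false literal has the single off-diagonal entry $\eta$, placed at the complementary literal. The row of a true literal has no off-diagonal entries. The off-diagonal entries of the clause rows are those of the following vectors:
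$$
\begin{array}{c|ccc}
\text{order}&\text{row }\gamma_1&\text{row }\gamma_2&\text{row }\gamma_3\\\hline
1,2,3&e_{123}+e_{12}+g_1&e_{23}+g_2&g_3\\
1,3,2&e_{123}+e_{12}+g_1&g_2&e_{23}+g_3\\
3,1,2&e_{12}+g_1&g_2&e_{123}+e_{23}+g_3\\
3,2,1&g_1&e_{12}+g_2&e_{123}+e_{23}+g_3
\end{array}
$$
The diagonal is chosen so that the columns sum to one.

In any column, the off-diagonal entries from clause rows add up to at most $6\cdot1.1\cdot124\,\varepsilon<0.01$. So the diagonal entries exceed $0.44$ at true literals and $0.99$ elsewhere. Every candidate is thus nonnegative and triangular, and each row is maximal on the diagonal.

**Lemma 5.1.** *For every $S$, the sum in (1.2) is the same for all candidates.*

*Proof.* For $|S|=1$ it equals one. For $|S|\ge2$ we may increase the diagonal entries without changing any minimum. So we may replace each clause row by its vector in the table plus $\mathbf 1_{\{\gamma_p\}}$. By repeated use of (2.3), the three rows of $\gamma$ contribute
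$$\min_Se_{123}+\min_Se_{12}+\min_Se_{23}+\sum_{p=1}^3\min_S\big(g_p+\mathbf 1_{\{\gamma_p\}}\big)$$
in each of the four orders. The two rows of a variable contribute $\eta$ if $S$ is its pair of literals, and zero otherwise. □

Let $\chi_\Phi$ be the common matrix of these sums for pairs. Whether or not $\Phi$ has a solution, it is the TDM of a max-linear random vector, since any candidate can serve as a coefficient matrix.

**Proposition 5.2.** *For every choice of the parameters, the standardized MLCMs with TDM $\chi_\Phi$ correspond bijectively to the solutions of $\Phi$. They share their TDCs of all orders. Their blocks are the clause triples and the pairs of complementary literals, and every node has at most 19 ancestors.*

*Proof.* We first show that a standardized MLCM $B$ with TDM $\chi_\Phi$ is a candidate. We have $N(\gamma_p)=\{\gamma_1,\gamma_2,\gamma_3\}\cup L_\gamma$, whereas $N(\ell)$ contains nodes of at least two clauses for every literal $\ell$. By (5.1) each clause triple is ancestral. Its first node in a causal ordering is initial. By (2.2) this node is not $\gamma_2$, because
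$$\chi_\Phi(\gamma_1,\gamma_3)=\tau_{123}<\chi_\Phi(\gamma_1,\gamma_2)\wedge\chi_\Phi(\gamma_2,\gamma_3).$$
So the triple appears in one of the four listed orders. The recursion (2.1) applies both to $B$ and to a candidate with these orders. Hence their clause rows coincide.

After removal of all clause nodes, the residual matrix equals $\eta$ on complementary literals and vanishes on the other pairs of distinct literals. Thus one node of each complementary pair has the entry $\eta$ at the other, and the literal rows have no further off-diagonal entries. So $B$ is a candidate.

It remains to find the candidates that satisfy (1.1). Consider an instance with positive right-hand side. If $k$ is a clause node, then $j$ is an earlier node of the same clause and $b_{ji}>\varepsilon$. The instance holds, as $0.99\,\varepsilon>(119\,\varepsilon)^2$. Otherwise $k$ is a false literal, $i=\neg k$, and $j=\gamma_p$ for some clause. The instance then reads
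$$b_{ji}/b_{jk}\ \ge\ \eta/b_{kk},\qquad\text{where }0.5<\eta/b_{kk}<0.56 .$$

If $i\in T_{\gamma,p}$, the ratio on the left exceeds one. If $k\in T_{\gamma,p}$, it is at most $1.1/4<0.5$ for the rows $g_1$, $g_2$, $g_3$ and $e_{23}+g_3$. For all other rows in the table it is at least $0.75/1.1>0.56$. Consequently, the row $g_p$ requires the literals of $T_{\gamma,p}$ to be true, the row $e_{23}+g_3$ requires this of $T_{\gamma,3}$, and the other rows impose no condition.

The order $1,3,2$ is therefore impossible. The orders $3,2,1$ and $3,1,2$ and $1,2,3$ are allowed iff the only true literal of $\gamma$ is $\ell_1$, $\ell_2$ and $\ell_3$, respectively. This proves the bijection.

Each clause triple is a block. A false literal has at least two initial ancestors and no other heads among its ancestors, so it is a head. Its block also contains the complementary literal. Finally, no node has more than $6\cdot3+1$ ancestors. □

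**Remark 5.3.** The construction does not rely on coincidences between weights. For a fixed solution, the 21 parameters of a clause are in linear bijection with the 21 positive off-diagonal entries of its rows. The matrices obtained therefore fill an open subset of all standardized MLCMs with the given reachability matrix. □

### 5.2 Recursive max-weighted models

Here (1.1) has to hold with equality, which calls for a different construction. We first describe a small graph with three orientations that all yield the same TDM.

For a finite set $J$ of symbols, let $\Delta(J)$ consist of the two-element multisets over $J\cup\{*\}$ other than $\{*,*\}$. We write them as words and put $\delta(x,y)=2-|x\cap y|$. To *orient $\Delta(J)$ from $r\in J$*, draw an edge $x\to y$ whenever $y$ arises from $x$ by replacing one $r$ by a different symbol.

Let $x^\circ$ be $x$ with all copies of $r$ deleted, and call $\mathrm{lev}(x)=|x^\circ|$ the *level* of $x$. Then $x\in\mathrm{An}(y)$ iff $x^\circ\subseteq y^\circ$. Every edge raises the level by one. Any two nodes have a greatest common ancestor $x\sqcap y$, given by $x^\circ\cap y^\circ$, and
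$$\delta(x,y)=\big(\mathrm{lev}(x)\vee\mathrm{lev}(y)\big)-\mathrm{lev}(x\sqcap y). \tag{5.2}$$

For $p\in\{1,2,3\}$, the *gadget of type $p$* consists of $\Delta(\{1,2,3\})$ and $\Delta(\{\mathsf T,\mathsf F\})$, with $pp$ and $\mathsf{FF}$ identified to one node $h$. For nodes in different parts put $\delta(x,y)=\delta(x,h)+\delta(h,y)$. The five nodes containing $*$ are called *shared* and the other eight *private*. The shared nodes form two *groups*, $\{1*,2*,3*\}$ and $\{\mathsf T*,\mathsf F*\}$.

In *state* $r\in\{1,2,3\}$ the first part is oriented from $r$. The second part is oriented from $\mathsf T$ if $r=p$ and from $\mathsf F$ otherwise. Then $h$ has level two in one part and level zero in the other, and we add two to the levels in the latter. For $x$ in the former part and $y$ in the latter we have $x\sqcap y=x\sqcap h$. So (5.2) holds throughout the gadget. We also read off the following properties.

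1. The only initial node, the *root*, is $\mathsf{TT}$ if $r=p$ and $rr$ otherwise. The level of a node is its distance $\delta$ from the root.
2. Every shared node has exactly one private parent, and every private node has at most two parents.
3. Each group has a *first node*, whose level is one less than that of the other members. The first nodes are $r*$ and, according as $r=p$ or not, $\mathsf T*$ or $\mathsf F*$. The edges leaving shared nodes are exactly those from a first node to the rest of its group.

Given $\Phi$, take a gadget of type $p$ for each clause $\gamma=(\ell_1,\ell_2,\ell_3)$ and each $p$. Identify its nodes $1*,2*,3*$ with the clause nodes $\gamma_1,\gamma_2,\gamma_3$, and its nodes $\mathsf T*,\mathsf F*$ with the literals $\ell_p,\neg\ell_p$. Each group then lies in at least two and at most six gadgets. Two distinct nodes lie in at most one common gadget unless they belong to the same group, in which case their distance is always one. With $q=1/10$ we can therefore define
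$$\widetilde\chi_\Phi(x,y)=\begin{cases}q^{\delta(x,y)}&\text{if $x$ and $y$ lie in a common gadget,}\\0&\text{otherwise.}\end{cases}$$

**Proposition 5.4.** *The standardized MLCMs of RMWMs with TDM $\widetilde\chi_\Phi$ correspond bijectively to the solutions of $\Phi$.*

*Proof.* Given a solution, put the three gadgets of each clause in the state $r$ for which $\ell_r$ is true. By property 3 the orientations agree on all groups, and the true literals are first nodes. Every path, and every set $\mathrm{De}(k)$, is contained in one gadget. So we obtain a DAG in which all paths from $j$ to $i$ have length $\delta(j,i)$. Each node has at most seven parents.

Define recursively
$$b_{ji}=b_{jj}\,q^{\delta(j,i)}\ \text{ for } j\in\mathrm{an}(i),\qquad b_{ii}=1-\sum_{j\in\mathrm{an}(i)}b_{ji},$$
with all other entries zero. By induction,
$$\sum_{j\in\mathrm{an}(i)}b_{ji}\le q\sum_{k\in\mathrm{pa}(i)}\ \sum_{j\in\mathrm{An}(k)}b_{jk}\le7q<1 .$$
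Hence $B$ is the standardized MLCM of a RMWM.

Nodes without a common gadget have no common ancestor. For distinct nodes $x,y$ of a gadget and $z=x\sqcap y$, the identity $\mathrm{An}(x)\cap\mathrm{An}(y)=\mathrm{An}(z)$ holds in the whole DAG. Indeed, a common ancestor lies in a gadget together with $x$ and $y$. If there are several such gadgets, then $z$ is the first node of the group in each of them. By (1.2) and (5.2) the TDC of $x$ and $y$ equals
$$\sum_{k\in\mathrm{An}(z)}b_{kz}\big(q^{\delta(z,x)}\wedge q^{\delta(z,y)}\big)=q^{\delta(x,y)}. \tag{5.3}$$
So $B$ has TDM $\widetilde\chi_\Phi$, and different solutions give different matrices. The same construction turns a single gadget in any state into a RMWM with TDM $q^\delta$.

Conversely, let $B$ belong to any RMWM with TDM $\widetilde\chi_\Phi$. For an initial node $j$, equality in (1.1) gives
$$\chi(j,i)=b_{jk}b_{ki}/b_{kk}<\chi(j,k)\qquad\text{for }k\in\mathrm{De}(j),\ i\in\mathrm{de}(k). \tag{5.4}$$
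For a private node $x$, the set $N(x)$ is its gadget. For a shared node it contains at least two gadgets. By (5.1) the set $K$ of private nodes of a gadget is ancestral. Thus $K$ contains an initial node $j$, and $\mathrm{De}(j)=N(j)$ is the whole gadget.

By (2.2), $\delta(x,y)\le\delta(j,x)\vee\delta(j,y)$ on this gadget. A word $ab$ with $a\ne b$ fails this test for $x=aa$ and $y=bb$. The node $h$ fails it for two neighbours in different parts. Hence $j$ is the root of one of the three states.

By (5.4), ordering $K$ by increasing level in that state gives a causal ordering of $K$ for $B$. It is also one for the single gadget model in that state. The recursion (2.1) computes the rows indexed by $K$ from the rows of the TDM indexed by $K$. So these rows of $B$ are those of the single gadget model, extended by zeros.

In that model, all common ancestors of two nodes from different groups are private. For two nodes of the same group, the common private ancestors form the set $\mathrm{An}(z)$, where $z$ is the private parent of the first node. The farther of the two nodes is at distance two from $z$. As in (5.3), the rows of $K$ contribute $q^2$ to their TDC.

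Let $A$ be the set of all private nodes. It follows that $\chi_A$ vanishes between different groups and is at least $q-6q^2>0$ for two nodes of one group. Hence the shared ancestors of a shared node lie in its own group, and any two nodes of a group have a common ancestor in it. So one node of each group is an ancestor of the others. By (5.4) it is the first node in every gadget containing that group.

The three gadgets of a clause therefore have a common state $r$. Declare the first node of every literal pair true. By property 3, $\ell_p$ is true iff $p=r$, so this assignment is a solution. The matrix $B$ has a causal ordering in common with the matrix constructed from this solution, and by (2.1) the two are equal. □

### 5.3 Consequences for computation

*Proof of Theorems 1.4(c) and 1.5.* Let $Q$ be a common denominator of the entries of a rational matrix $\chi$. By (2.1), every standardized MLCM with TDM $\chi$ has entries in $[0,1]\cap Q^{-1}\mathbb Z$. It therefore has polynomial size, and it can be verified in polynomial time by the characterization in Section 1.1 and by (1.2). This gives membership in NP, #P and coNP, respectively, for both classes of models.

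Let $\Psi$ be a Boolean formula and $\Phi$ the exactly-one formula of Lemma A.1. In Section 5.1 take every parameter to be $1.05$ times its nominal value. By Propositions 5.2 and 5.4, the satisfying assignments of $\Psi$ correspond bijectively to the standardized MLCMs with TDM $\chi_\Phi$, and also to those of RMWMs with TDM $\widetilde\chi_\Phi$. Both matrices are computable in polynomial time. Since satisfiability is NP-complete and its counting version is #P-complete (Valiant, 1979), the statements on existence and counting follow.

A polynomial-time search algorithm would decide satisfiability: run it within its time bound and verify the output.

For uniqueness, apply the constructions to
$$\big(x_0\wedge\Psi(x_1,\dots,x_n)\big)\ \vee\ \big(\neg x_0\wedge\neg x_1\wedge\dots\wedge\neg x_n\big).$$
Setting all variables false satisfies this formula, and the corresponding matrix $B$ is computable in polynomial time. It is the only one in its class of models with its TDM iff $\Psi$ is unsatisfiable. □

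**Remark 5.5.** (i) In both constructions the value of a variable is the direction of the edge between its two literals. Hence every nonempty subset of $\{0,1\}^n$ occurs as the set of orientations of $n$ edges across some $\chi$-equivalence class.

(ii) The number of nodes is linear in the size of $\Psi$. Under the exponential time hypothesis, neither existence problem can thus be solved in time $2^{o(d)}$ (Impagliazzo et al., 2001).

(iii) By Lemma 5.1, the problems of Theorem 1.4(c) remain hard when the TDCs of order three are supplied as well. These reveal the blocks, but the difficulty lies in ordering the nodes within them. □

## 6 Conclusion

The blocks of a DAG govern what tail dependence reveals about a RMLM. Among features of the ancestral relation, the TDM identifies exactly the visible block structure. The TDCs of order three identify exactly the block structure, and higher orders add nothing. With singleton blocks, the TDM determines the standardized MLCM and the minimum DAG without any prior knowledge. With blocks of at most two nodes, the remaining ambiguity is a 2-satisfiability problem. Blocks of three nodes already give the full difficulty of Boolean satisfiability. Unless P = NP, the searches of GKO cannot be replaced by polynomial-time algorithms, even for RMWMs and even if a single compatible model is wanted.

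Theorem 1.3 concerns features that are identifiable throughout the model class, and an individual TDM may reveal more. We have not characterized the individual DAGs all of whose models are identifiable (cf. Remark 4.2(ii)). All results refer to exact TDCs, and the behaviour of Algorithms 2.3 and 4.1 with estimated coefficients remains to be studied.

## References

Aspvall, B., Plass, M. F., Tarjan, R. E. (1979). A linear-time algorithm for testing the truth of certain quantified Boolean formulas. *Information Processing Letters* 8, 121–123.

Brouwer, A. E., Kolen, A. W. J. (1980). A super-balanced hypergraph has a nest point. Report ZW 146, Mathematisch Centrum, Amsterdam.

Bücher, A., Krali, M. (2026). Causal and conditional tail coefficients: asymptotics, inference and graph recovery. arXiv:2611.18225.

Chickering, D. M. (1995). A transformational characterization of equivalent Bayesian network structures. *Uncertainty in Artificial Intelligence* 11, 87–98.

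Gissibl, N., Klüppelberg, C. (2018). Max-linear models on directed acyclic graphs. *Bernoulli* 24, 2693–2720.

Gissibl, N., Klüppelberg, C., Lauritzen, S. (2021). Identifiability and estimation of recursive max-linear models. *Scandinavian Journal of Statistics* 48, 188–211.

Gissibl, N., Klüppelberg, C., Otto, M. (2018). Tail dependence of recursive max-linear models with regularly varying noise variables. *Econometrics and Statistics* 6, 149–167. Numbering as in arXiv:1701.07351.

Gnecco, N., Meinshausen, N., Peters, J., Engelke, S. (2021). Causal discovery in heavy-tailed models. *Annals of Statistics* 49, 1755–1778.

Impagliazzo, R., Paturi, R., Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63, 512–530.

Janßen, A., Neblung, S., Stoev, S. (2023). Tail-dependence, exceedance sets, and metric embeddings. *Extremes* 26, 747–785. Numbering as in arXiv:2212.01044.

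Kleitman, D. J., Rothschild, B. L. (1975). Asymptotic enumeration of partial orders on a finite set. *Transactions of the American Mathematical Society* 205, 205–220.

Klüppelberg, C., Krali, M. (2021). Estimating an extreme Bayesian network via scalings. *Journal of Multivariate Analysis* 181, 104672.

Routh, V., Bai, S. (2026). Heavy tailed homogeneous structural causal models. arXiv:2604.04118.

Schaefer, T. J. (1978). The complexity of satisfiability problems. *ACM Symposium on Theory of Computing* 10, 216–226.

Schlather, M., Tawn, J. (2002). Inequalities for the extremal coefficients of multivariate extreme value distributions. *Extremes* 5, 87–102.

Stong, R. E. (1966). Finite topological spaces. *Transactions of the American Mathematical Society* 123, 325–340.

Valiant, L. G. (1979). The complexity of enumeration and reliability problems. *SIAM Journal on Computing* 8, 410–421.

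Verma, T., Pearl, J. (1991). Equivalence and synthesis of causal models. *Uncertainty in Artificial Intelligence* 6.

## A Appendix: Reduction to exactly-one formulas

The hardness of exactly-one satisfiability is due to Schaefer (1978). For completeness we prove the standard variant used above, which preserves the number of solutions and bounds the occurrences of each variable.

**Lemma A.1.** *From a Boolean formula $\Psi$ one can construct in polynomial time an exactly-one formula $\Phi$ of linear size, containing the variables of $\Psi$, such that restriction is a bijection from the solutions of $\Phi$ to the satisfying assignments of $\Psi$. Its inverse is computable in polynomial time.*

*Proof.* In the following devices all auxiliary variables are new at each use. The clauses
$$(f,a,b),\quad(f,\neg a,c),\quad(a,b,c)$$
have the unique solution $(f,a,b,c)=(0,0,1,0)$ and so provide a false constant $f$. With it, the clause $(x,\neg y,f)$ expresses $x=y$. The clauses
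$$(z,\neg\ell,a),\quad(z,\neg\ell',b),\quad(a,b,c)$$
state that $a=\ell-z$, $b=\ell'-z$ and $c=1-a-b$. They have a solution iff $z=\ell\wedge\ell'$, and it is then unique.

Write $\Psi$ with conjunctions and negations, and introduce a variable $z$ for each conjunction in this way. Force the output literal $\ell$ to be true by a clause $(\ell,f,f')$ with two false constants. Replace each variable with more than three occurrences by a chain of copies, one per occurrence and linked by equalities, the first copy keeping the original name. Link each variable without occurrences to one new copy. Every variable now occurs between one and three times, and listing each clause twice gives $\Phi$. All new variables are explicit functions of the original ones. □
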